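\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Large Deviations Inequalities for Pivotal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two tail bounds of Foster and
Hart for sampling without replacement with unequal probabilities. Both are
reduced to the case of \emph{independent} trials: the first by a product
supermartingale, and the second by a determinant formula.
\end{abstract}

The pivotal method of Deville and Till\'{e} [1998] draws a set $S$ of $k$
distinct elements of $[n]=\{1,\dots,n\}$ so that $\PP[i\in S]=kw^{i}$, where
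$w^{1},\dots,w^{n}\in[0,1/k]$ are given weights with sum $1$. Fix a set
$A\subset[n]$, and write
\begin{equation*}
N:=|S\cap A|,\qquad \alpha:=\sum_{i\in A}w^{i},\qquad
\eta:=\alpha-k\sum_{i\in A}(w^{i})^{2}.
\end{equation*}
Foster and Hart [2024] give two bounds, in terms of $\eta$, on the
probability that $N/k$ deviates from $\alpha$. One holds however the steps
of the method are scheduled, and a sharper one holds when they follow a
fixed order. These are Theorems \ref{th:general} and \ref{th:order} below.
Their argument groups steps into rounds, estimates increments and
conditional variances, and appeals to the martingale inequalities of
Freedman [1975] and of Fan, Grama, and Liu [2012].\footnote{The variance
estimate there has a gap; see Section \ref{s:compare}. The present proof
shows that both theorems are nevertheless true as stated.}

We work with the generating function of $N$. In each case we find numbers
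$p_{1},\dots,p_{m}\in[0,1]$ such that
\begin{equation}
\EE\left[z^{N}\right]\leq\prod_{\ell=1}^{m}\left(1+(z-1)p_{\ell}\right)
\quad\text{for all }z>0,  \label{eq:gf}
\end{equation}
and
\begin{equation}
\sum_{\ell=1}^{m}p_{\ell}=k\alpha,\qquad
\sum_{\ell=1}^{m}p_{\ell}(1-p_{\ell})\leq k\eta.  \label{eq:moments}
\end{equation}
The product in (\ref{eq:gf}) is the generating function of the number of
successes in $m$ independent trials. The first bound is then the classical
one of Bennett [1962], and the second, for which we need $m=k$, is that of
Hoeffding [1963]. Their short common derivation is included in the Appendix,
so that we assume nothing beyond the Cauchy--Binet formula and the
diagonalization of symmetric matrices.

Several ingredients come from earlier work. The product argument for Theorem
\ref{th:general} is standard in dependent rounding; see Srinivasan [2001]
and Harvey and Olver [2014]. The closest precedent for our treatment of
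Theorem \ref{th:order} is Br\"{a}nd\'{e}n and Jonasson [2012], who show that
pivotal sampling in a fixed order is ``strongly Rayleigh''; together with
the theory of Borcea, Br\"{a}nd\'{e}n, and Liggett [2009], this would also
lead to (\ref{eq:gf}) and (\ref{eq:moments}) with $m=k$. We bypass that
theory by observing that \emph{a pivotal step is a rotation of two columns
of a matrix}. A single $k\times k$ matrix then supplies the number of
trials, their mean, and their variance. Rotations are used to construct
determinantal sampling designs by Loonis and Mary [2019], following Kadison
[2002] (see also Loonis [2023]), and the passage from determinants to
independent trials is well known (Hough, Krishnapur, Peres, and Vir\'{a}g
[2006]). The link between those designs and the pivotal method may be known
to specialists. Our contribution is the short induction that establishes it
(Lemma \ref{l:det}), and the resulting proof of Theorem \ref{th:order}.

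\section{Pivotal Steps}

The state of the method is a vector in
$\Delta:=\{x\in[0,1]^{n}:\sum_{i}x^{i}=k\}$, initially $x_{0}:=kw$. In these
terms
\begin{equation}
k\alpha=\sum_{i\in A}x_{0}^{i},\qquad
k\eta=\sum_{i\in A}x_{0}^{i}(1-x_{0}^{i}).  \label{eq:scaled}
\end{equation}
An index $i$ is \emph{undecided} in $x$ if $0<x^{i}<1$, and \emph{decided}
otherwise. As $k$ is an integer, there is never exactly one undecided index.

A \emph{step} acts on two undecided indices $i\neq j$. Put
$a:=\min\{x^{i}+x^{j},1\}$ and $b:=x^{i}+x^{j}-a$, and replace
$(x^{i},x^{j})$ by
\begin{equation*}
(a,b)\text{ with probability }\rho:=\frac{x^{i}-b}{a-b},\qquad
(b,a)\text{ with probability }1-\rho.
\end{equation*}
Either $a=1$ or $b=0$, so at least one of $i,j$ becomes decided. After at
most $n$ steps, therefore, the state is the indicator vector of a
$k$-element set, and this set is the sample $S$. A step preserves the
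expectation of every coordinate, which gives $\PP[i\in S]=kw^{i}$ whatever
pairs are used.

If $\eta=0$ then all of $A$ is decided from the start and $N=k\alpha$
surely. We thus assume that\footnote{For $\eta=0$ the bounds below are read
as their limits, $1$ if $\delta=0$ and $0$ if $\delta>0$, and they hold
trivially.} $\eta>0$.

\section{Procedures $\mathfrak{X}$: Arbitrary Pairs}

\begin{quotation}
\noindent\textbf{Procedure }$\mathfrak{X}$. Perform steps until every index
is decided. The pairs may be selected by any rule, possibly randomized and
depending on the past.
\end{quotation}

The bound for these procedures is
\begin{equation*}
\pi(\eta,\delta,k):=
\left[\left(\frac{\eta}{\eta+\delta}\right)^{\eta+\delta}e^{\delta}\right]^{k}.
\end{equation*}

\begin{theorem}
\label{th:general}Under any procedure $\mathfrak{X}$, each $i$ is sampled
with probability $kw^{i}$, and, for all $A\subset[n]$ and $\delta\geq0$,
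both $\PP[N/k\geq\alpha+\delta]$ and $\PP[N/k\leq\alpha-\delta]$ are at most
$\pi(\eta,\delta,k)$.
\end{theorem}

\begin{proof}
Fix $z>0$ and put $\Phi(x):=\prod_{i\in A}(1+(z-1)x^{i})$. All the factors
are positive, and at the final state $\Phi$ equals $z^{N}$. Consider a step
on $i,j$, conditionally on the past and on the choice of this pair. If at
most one of $i,j$ lies in $A$, then $\Phi$ is affine in $(x^{i},x^{j})$, and
its expectation does not change. If both lie in $A$, their two factors
multiply to
\begin{equation*}
1+(z-1)(x^{i}+x^{j})+(z-1)^{2}x^{i}x^{j}.
\end{equation*}
This cannot increase, because the step moves $x^{i}$ and $x^{j}$ apart while
keeping their sum. Hence $\EE[z^{N}]\leq\Phi(x_{0})$. By (\ref{eq:scaled}),
the numbers $(x_{0}^{i})_{i\in A}$ thus satisfy (\ref{eq:gf}) and
(\ref{eq:moments}), and Lemma \ref{l:tail}(ii) in the Appendix, with
$v=k\eta$ and $c=k\delta$, gives the result.
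\end{proof}

\section{Procedures $\mathfrak{X}^{\ast}$: A Fixed Order}

\begin{quotation}
\noindent\textbf{Procedure }$\mathfrak{X}^{\ast}$. Order $[n]$ in advance,
and always perform the step on the first two undecided indices.
\end{quotation}

The sharper bound is
\begin{equation*}
\pi^{\ast}(\eta,\delta,k):=\exp\left(-k\,D\left(
\frac{\eta+\delta}{1+\eta}\,\Big\Vert\,\frac{\eta}{1+\eta}\right)\right),
\end{equation*}
where\footnote{As usual, $0\ln0=0$, and $D(q\Vert r)=\infty$ when $q>1$.}
$D(q\Vert r):=q\ln\frac{q}{r}+(1-q)\ln\frac{1-q}{1-r}$.

\begin{theorem}
\label{th:order}Under any procedure $\mathfrak{X}^{\ast}$, each $i$ is
sampled with probability $kw^{i}$, and, for all $A\subset[n]$ and
$\delta\geq0$, both $\PP[N/k\geq\alpha+\delta]$ and
$\PP[N/k\leq\alpha-\delta]$ are at most $\pi^{\ast}(\eta,\delta,k)$.
\end{theorem}

The proof rests on a formula for the law of $S$. For a matrix $U$ with
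columns $u^{1},\dots,u^{n}$, let $U^{F}$ be the submatrix formed by the
columns with indices in $F$.

\begin{lemma}
\label{l:det}Let $S$ be the sample that $\mathfrak{X}^{\ast}$ produces from
$x\in\Delta$. There is a real $k\times n$ matrix $U$ with $UU^{\top}=I$ such
that $\PP[S=F]=(\det U^{F})^{2}$ for every $k$-element set $F\subset[n]$.
\end{lemma}

\begin{proof}
We use induction on the number of undecided indices. If there are none, then
$S$ is constant; take $U^{S}=I$ and let the other columns be zero.

Otherwise, let $i,j$ be the first two undecided indices, and let $\tau$ be
the transposition that exchanges them. The first step leads to a state
$\tilde{x}$ with probability $\rho$, and to $\tau\tilde{x}$ with probability
$1-\rho$. Let $\tilde{S}$ be the sample produced from $\tilde{x}$, and
$\tilde{U}$ the matrix given for it by induction. At most one of $i,j$ is
undecided in $\tilde{x}$, and both precede all the other undecided indices.
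Thus $\tau$ preserves the order of the undecided indices of $\tilde{x}$, and
the run from $\tau\tilde{x}$ is the run from $\tilde{x}$ with the names $i$
and $j$ exchanged. Therefore
\begin{equation}
\PP[S=F]=\rho\,(\det\tilde{U}^{F})^{2}
+(1-\rho)\,(\det\tilde{U}^{\tau F})^{2}.  \label{eq:mix}
\end{equation}

Obtain $U$ from $\tilde{U}$ by rotating columns $i$ and $j$:
\begin{equation*}
u^{i}:=\sqrt{\rho}\,\tilde{u}^{i}+\sqrt{1-\rho}\,\tilde{u}^{j},\qquad
u^{j}:=\sqrt{\rho}\,\tilde{u}^{j}-\sqrt{1-\rho}\,\tilde{u}^{i}.
\end{equation*}
Then $UU^{\top}=\tilde{U}\tilde{U}^{\top}=I$. If $F$ contains both or
neither of $i,j$, then $\tau F=F$ and $\det U^{F}=\det\tilde{U}^{F}$, so
(\ref{eq:mix}) equals $(\det U^{F})^{2}$. If $F$ contains exactly one of
them, linearity in that column gives
\begin{equation*}
\det U^{F}=\sqrt{\rho}\,\det\tilde{U}^{F}
\pm\sqrt{1-\rho}\,\det\tilde{U}^{\tau F}.
\end{equation*}
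One of $i,j$ is decided in $\tilde{x}$, and it belongs to just one of $F$
and $\tau F$. These two sets cannot both be possible values of $\tilde{S}$,
and so one of the two determinants on the right is zero. Squaring therefore
yields (\ref{eq:mix}) again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
Take the matrix $U$ for $x_{0}$, and put
$M:=\sum_{i\in A}u^{i}(u^{i})^{\top}$. Both $M$ and
$I-M=\sum_{i\notin A}u^{i}(u^{i})^{\top}$ are positive semidefinite, so the
eigenvalues $p_{1},\dots,p_{k}$ of $M$ lie in $[0,1]$. Let $Z$ be the
$n\times n$ diagonal matrix with entries $z$ on $A$ and $1$ off $A$. By the
Cauchy--Binet formula,\footnote{For $k\times n$ matrices $P$ and $Q$ it says
that $\det(PQ^{\top})=\sum_{|F|=k}\det P^{F}\det Q^{F}$.}
\begin{align}
\EE\left[z^{N}\right]&=\sum_{|F|=k}z^{|F\cap A|}(\det U^{F})^{2}
=\det(UZU^{\top})  \notag\\
&=\det\left(I+(z-1)M\right)=\prod_{\ell=1}^{k}\left(1+(z-1)p_{\ell}\right).
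\label{eq:exact}
\end{align}
Differentiating at $z=1$ gives
$k\alpha=\sum_{\ell}p_{\ell}=\operatorname{tr}M$. Applied to a singleton
$\{i\}$ in place of $A$, this says that $x_{0}^{i}=\Vert u^{i}\Vert^{2}$.
Hence
\begin{equation*}
\sum_{\ell=1}^{k}p_{\ell}^{2}=\operatorname{tr}(M^{2})
=\sum_{i,j\in A}\langle u^{i},u^{j}\rangle^{2}
\geq\sum_{i\in A}\Vert u^{i}\Vert^{4}=\sum_{i\in A}(x_{0}^{i})^{2},
\end{equation*}
and so $\sum_{\ell}p_{\ell}(1-p_{\ell})\leq k\eta$ by (\ref{eq:scaled}).
Thus (\ref{eq:gf}) and (\ref{eq:moments}) hold with $m=k$, and Lemma
\ref{l:tail}(i), with $v=k\eta$ and $c=k\delta$, gives the result.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The order was used only to get
(\ref{eq:mix}). The proof therefore applies to any tournament arranged in
advance, in which the index left undecided by a step takes the same place in
the schedule whichever of the two it is. By conditioning, the order or the
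tournament may also be drawn at random beforehand. This covers the
reordering between rounds mentioned in Remark (b) of Foster and Hart [2024]
when it is arranged in this way. For reorderings that depend on who
survived, we claim only Theorem \ref{th:general}.

\emph{(b)} Theorem \ref{th:order} does not extend to all procedures
$\mathfrak{X}$. Take $k=2$, $A=\{1,2,3\}$, and
$x_{0}=(\varepsilon,\varepsilon,\varepsilon,\frac12-\varepsilon,
\frac12-\varepsilon,\frac12-\varepsilon,\frac12)$. Pairing $i$ with $i+3$
for $i=1,2,3$ leaves four indices of weight $1/2$. If exactly two of them
are in $A$, pair each of these with one outside $A$. Then
$\PP[N=2]\geq3\varepsilon^{2}(1-2\varepsilon)$, whereas
$\pi^{\ast}(\eta,1-\alpha,2)\sim\frac94\varepsilon^{2}$ as
$\varepsilon\rightarrow0$.

\section{Comparing the Bounds and the Proofs\label{s:compare}}

\textbf{Sampling with replacement.} The inequality of arithmetic and
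geometric means turns (\ref{eq:exact}) into
$\EE[z^{N}]\leq(1+(z-1)\alpha)^{k}$, and the right side is the generating
function for $k$ draws with replacement. The usual Chernoff--Hoeffding
bound thus holds for $\mathfrak{X}^{\ast}$ with no loss: for $0<\alpha<1$,
\begin{equation*}
\PP[N/k\geq\alpha+\delta]\leq\exp\left(-kD(\alpha+\delta\Vert\alpha)\right)
\leq\exp(-2\delta^{2}k).
\end{equation*}

\medskip

\noindent\textbf{The martingale proof.} Equation (6) of Foster and Hart
[2024] equates the sum of the conditional variances of the increments of
coordinate $i$ with $x_{0}^{i}(1-x_{0}^{i})$. This is true in expectation,
but the martingale inequalities applied there require an almost sure bound,
which may fail. Run $\mathfrak{X}^{\ast}$ from $x_{0}=(3/4,3/4,1/2)$, with
$A=\{1\}$; here each step is a whole round. The first step sends coordinate
$1$ to $1$ or $1/2$ with equal probabilities, and has variance $1/16$. In
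the latter event the second step has conditional variance $1/4$. So with
probability $1/2$ the sum is $5/16$, while $k\eta=3/16$. The issue does not
arise in our proof, where the variance bound (\ref{eq:moments}) concerns
fixed numbers.

\appendix

\section{Appendix. Bounds for Independent Trials}

The following are the bounds of Hoeffding [1963, Theorem 3] and Bennett
[1962]. The argument is the classical one, and it uses only (\ref{eq:gf}).

\begin{lemma}
\label{l:tail}Let $N$ satisfy (\ref{eq:gf}) with
$p_{1},\dots,p_{m}\in[0,1]$. Let $\mu:=\sum_{\ell}p_{\ell}$, let $v>0$
satisfy $v\geq\sum_{\ell}p_{\ell}(1-p_{\ell})$, and let $c\geq0$. Then both
$\PP[N\geq\mu+c]$ and $\PP[N\leq\mu-c]$ are bounded by each of
\begin{equation*}
\text{\emph{(i)}}\ \ \exp\left(-m\,D\left(
\frac{v+c}{v+m}\,\Big\Vert\,\frac{v}{v+m}\right)\right),\qquad
\text{\emph{(ii)}}\ \ \left(\frac{v}{v+c}\right)^{v+c}e^{c}.
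\end{equation*}
\end{lemma}

\begin{proof}
Fix a sign $\sigma=\pm1$. Draw $L$ uniformly from $[m]$, then a
Bernoulli$(p_{L})$ variable $B$, and put $W:=\sigma(B-p_{L})$. Thus
$W\leq1$, $\EE[W]=0$, and $\EE[W^{2}]\leq v/m$. For $\lambda\geq0$, Markov's
inequality, (\ref{eq:gf}) with $z=e^{\sigma\lambda}$, and the inequality of
the means give
\begin{equation}
\PP[\sigma(N-\mu)\geq c]\leq
e^{-\lambda c}\prod_{\ell=1}^{m}\EE\left[e^{\lambda W}\mid L=\ell\right]
\leq\left(\EE\left[e^{\lambda(W-c/m)}\right]\right)^{m}.  \label{eq:markov}
\end{equation}
Rescale by putting
\begin{equation*}
R:=\frac{v+mW}{v+m},\quad r:=\frac{v}{v+m},\quad q:=\frac{v+c}{v+m},\quad
\theta:=\frac{v+m}{m}\,\lambda,
\end{equation*}
so that $R\leq1$, $\EE[R]=r$, $\EE[R^{2}]\leq r$, and
$\lambda(W-c/m)=\theta(R-q)$. Since
$(e^{s}-1-s)/s^{2}=\int_{0}^{1}(1-t)e^{st}\,dt$ increases with $s$, we have
$e^{\theta R}\leq1+\theta R+(e^{\theta}-1-\theta)R^{2}$. The right side of
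(\ref{eq:markov}) is therefore at most
\begin{equation*}
\left[(1-r+re^{\theta})\,e^{-\theta q}\right]^{m}.
\end{equation*}
Taking $e^{\theta}=q(1-r)/(r(1-q))$ if $q<1$, and $\theta\rightarrow\infty$
if $q\geq1$, gives (i).

Appending zeros to $p_{1},\dots,p_{m}$ preserves the hypotheses, so we may
let $m\rightarrow\infty$ in (i). Then $q\rightarrow0$ and
$mq\rightarrow v+c$, and
\begin{equation*}
mD(q\Vert r)=mq\ln\frac{v+c}{v}+m(1-q)\ln\left(1-\frac{c}{m}\right)
\longrightarrow(v+c)\ln\frac{v+c}{v}-c,
\end{equation*}
which gives (ii).
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}}
\item Bennett, G. [1962], ``Probability Inequalities for the Sum of
Independent Random Variables,'' \emph{Journal of the American Statistical
Association} 57, 33--45.

\item Borcea, J., P. Br\"{a}nd\'{e}n, and T. M. Liggett [2009], ``Negative
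Dependence and the Geometry of Polynomials,'' \emph{Journal of the American
Mathematical Society} 22, 521--567.

\item Br\"{a}nd\'{e}n, P. and J. Jonasson [2012], ``Negative Dependence in
Sampling,'' \emph{Scandinavian Journal of Statistics} 39, 830--838.

\item Deville, J.-C. and Y. Till\'{e} [1998], ``Unequal Probability Sampling
Without Replacement Through a Splitting Method,'' \emph{Biometrika} 85,
89--101.

\item Fan, X., I. Grama, and Q. Liu [2012], ``Hoeffding's Inequality for
Supermartingales,'' \emph{Stochastic Processes and their Applications} 122,
3545--3559.

\item Foster, D. P. and S. Hart [2024], ``Large Deviations Inequalities for
Unequal Probability Sampling Without Replacement,'' arXiv:2411.03955.

\item Freedman, D. A. [1975], ``On Tail Probabilities for Martingales,''
\emph{The Annals of Probability} 3, 100--118.

\item Harvey, N. J. A. and N. Olver [2014], ``Pipage Rounding, Pessimistic
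Estimators and Matrix Concentration,'' \emph{Proceedings of the 25th
ACM--SIAM Symposium on Discrete Algorithms}, 926--945.

\item Hoeffding, W. [1963], ``Probability Inequalities for Sums of Bounded
Random Variables,'' \emph{Journal of the American Statistical Association}
58, 13--30.

\item Hough, J. B., M. Krishnapur, Y. Peres, and B. Vir\'{a}g [2006],
``Determinantal Processes and Independence,'' \emph{Probability Surveys} 3,
206--229.

\item Kadison, R. V. [2002], ``The Pythagorean Theorem: I. The Finite
Case,'' \emph{Proceedings of the National Academy of Sciences} 99,
4178--4184.

\item Loonis, V. [2023], ``Constructing All Determinantal Sampling
Designs,'' \emph{Survey Methodology} 49 (2).

\item Loonis, V. and X. Mary [2019], ``Determinantal Sampling Designs,''
\emph{Journal of Statistical Planning and Inference} 199, 60--88.

\item Srinivasan, A. [2001], ``Distributions on Level-Sets with Applications
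to Approximation Algorithms,'' \emph{Proceedings of the 42nd IEEE Symposium
on Foundations of Computer Science}, 588--597.
\end{list}

\end{document}
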